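\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Rate Lost by Bounding the\\ Message Dimension of Linear Network Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A network can have an $m$ dimensional vector linear solution and none of smaller message dimension \cite{dasrai}. This leaves open how much rate is lost by using a smaller dimension. If a network with $n$ sources has an $m$ dimensional solution, then rate $\max\{1/n,d/m\}$ is trivially attained in every dimension $d\leq m$. We show that this guarantee is optimal up to an absolute constant. For all $n\geq 2$ and $m$ there is such a network, of size exponential in $nm$, on which every linear solution of dimension $d$, over any field, has rate $O(\max\{1/n,d/m\})$. For all $n\geq2$, $D$ and $\varepsilon>0$, there is also a network with $n$ sources on which linear solutions of dimension at most $D$ lose a factor of at least $n-\varepsilon$ and do no better than time sharing between the sources. Finally, there is a network with $n$ sources, vector linearly solvable over $\F_2$, on which every linear code of rate one and dimension at most $D$, over any field, serves at most a fraction $3/n+\varepsilon$ of the terminals.
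\end{abstract}

\section{Introduction}

Network coding attains the min-cut bound on multicast networks \cite{ahlswede}, and scalar linear codes over a large field suffice for this \cite{li}. With several sessions the message dimension begins to matter. The M-network of M\'{e}dard \textit{et al.} \cite{medard} is linearly solvable in dimension $2$ but not in dimension $1$. Das and Rai \cite{dasrai} generalized it to a network which is linearly solvable exactly in the dimensions divisible by a given $m$. These are statements about exact solvability, and the networks involved can be operated close to rate one in every sufficiently large dimension. A designer who limits the message dimension, but may choose any field, needs to know how large the loss can be. In this paper, we determine the worst case loss of linear codes, up to an absolute constant, in terms of the number $n$ of sources, the dimension $d$ that is used, and the dimension $m\geq d$ in which the network is solvable. It is a factor of order $\min\{n,m/d\}$ when the size of the network is unrestricted. Moreover, for every bound $D$ on the dimension there are networks with $n$ sources on which the loss is arbitrarily close to $n$. Thus no dimension depending only on the number of sources guarantees any gain over time sharing, even with two sources.

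Earlier work on the message dimension mostly concerns exact solvability. The M-network has no linear solution of odd dimension \cite{dfz}, and networks solvable exactly in the multiples of $m$ also appear in \cite{cz}. Rasala Lehman and Lehman \cite{lehman} constructed networks which need exponentially long messages. They observed that a little spare capacity removes this need on their networks, and proposed to study operation below capacity. The interaction of the dimension with the field was studied in \cite{sun,dasrai2}. Losses in rate are known from index coding. A ratio of $1.2$ between the vector and the scalar linear capacity is given in \cite{bkl}. The topological bounds of Haviv \cite{haviv} and of Alishahi and Meunier \cite{am}, applied to Kneser graphs, give a loss of order $(\log n)/d$ over every field, so that the number of sources has to be exponential in $d$. The polynomial gaps in \cite{ls,bkl2} compare linear with nonlinear codes, which is a different question. We are not aware of a published construction in which the number of sources is fixed and a constant factor is lost up to an arbitrarily large dimension.

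Our networks are built from the private information retrieval schemes of \cite{cgks,srr}, with the queries allowed to be slightly corrupted. The first converse iterates a known principle, that a low rank matrix with a nonzero diagonal has many nonzero entries (see \cite{grw}). The resulting inequality resembles reverse hypercontractivity \cite{mossel}; related exponential rank bounds appear in \cite{gh}. The second converse counts zero patterns \cite{rbg}. It uses the fact that long messages can realize arbitrary patterns, as they do in the secret sharing schemes of \cite{aa}.

Section~\ref{sec1} contains the definitions. Section~\ref{sec2} describes the first network and states the results. The two theorems are proved in Sections~\ref{sec3} and~\ref{sec4}, and Section~\ref{sec5} concludes the paper.

\section{Preliminaries} \label{sec1}

A network is a finite directed acyclic graph with sources $s_1,\ldots,s_n$, which have no incoming edges, and a set of terminals, which have no outgoing edges. The source $s_j$ generates a message $X_j$. Each terminal demands one message, and a message may be demanded by many terminals. All edges have the same capacity.

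In a $(d,\ell)$ \textit{linear code} over a field $\F$, the messages range independently over $\F^d$ and every edge carries a vector in $\F^\ell$. An edge leaving $s_j$ carries a linear function of $X_j$. Any other edge carries a linear function of the vectors entering its tail. We call $d$ the \textit{message dimension} and $d/\ell$ the \textit{rate}. A terminal is \textit{served} if the message it demands is a linear function of the vectors it receives. A code which serves all terminals is a $(d,\ell)$ \textit{solution}. An $(m,m)$ solution is an $m$ dimensional vector linear solution in the sense of \cite{dasrai}. We write $\ell_{\F}(d)$ for the least $\ell$ such that a $(d,\ell)$ solution over $\F$ exists. All codes in this paper are linear, and $H$ denotes the binary entropy function.

Three constructions are available on every network.
\begin{enumerate}
\item \textit{Padding and repetition.} A $(d,\ell)$ solution gives a $(d',\lceil d'/d\rceil\ell)$ solution for every $d'$: pad the messages with zeros and use the solution $\lceil d'/d\rceil$ times.
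\item \textit{Flooding.} If every terminal is reachable from the source it demands, there is a $(d,nd)$ solution, in which each edge carries all upstream messages.
\item \textit{Time sharing.} Let $\mu\geq1$ be the smallest min-cut between a source and a terminal demanding its message. No solution has rate above $\mu$. Giving each source one coordinate of every edge and applying \cite{li} yields a $(\mu,n)$ solution over every sufficiently large field.
\end{enumerate}
By the first two, a network with an $m$ dimensional solution over $\F$ satisfies
\begin{equation}\label{trivial}
\ell_{\F}(d)\leq\min\{nd,m\}\qquad\text{for }1\leq d\leq m .
\end{equation}
By the third, a bound $D\geq\mu$ on the message dimension costs at most a factor $n$ in rate, if the field may be chosen freely.

\section{Main Results} \label{sec2}

Fix integers $n\geq2$ and $h,m\geq1$, and a real number $0<\eta\leq1/16$. Let $\Sigma=\{0,1\}^{n\times h}$ and $Q=\Sigma^m$. An element $a\in Q$ is called a \textit{query}. It has a binary $n\times h$ matrix $a(p)$ at each position $1\leq p\leq m$. Let $\dist(a,b)$ be the number of positions at which $a$ and $b$ differ. Let $\sigma_{ji}:Q\to Q$ flip the entry $(j,i)$ at every position. The network $\mathcal{N}(n,h,m,\eta)$ has the sources $s_1,\ldots,s_n$ and the following edges and terminals:
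\begin{enumerate}
\item An edge $(s_j,u_a)$ for $1\leq j\leq n$ and $a\in Q$.
\item An edge $(u_a,v_a)$ for $a\in Q$.
\item A terminal $t(j,a_0,\ldots,a_h)$ for every $j$ and all queries $a_0,\ldots,a_h$ such that
\[
\dist(a_i,\sigma_{ji}a_0)\leq\eta m\qquad\text{for }1\leq i\leq h.
\]
It has one edge from each of $v_{a_0},\ldots,v_{a_h}$, and it demands $X_j$.
\end{enumerate}
The queries $a_0,\sigma_{j1}a_0,\ldots,\sigma_{jh}a_0$ differ pairwise at all positions. Hence the $h+1$ queries of a terminal are distinct, and $\mu=h+1$.

\begin{theorem}\label{thm1}
Let $B$ be a power of two with $B\geq6/\eta$, and let $c=\eta/\big((3h+9)B^h\big)$.

(a) Every $(d,\ell)$ solution of $\mathcal{N}(n,h,m,\eta)$, over any field, satisfies
\[
(h+1)\ell\geq\min\{nd,\,cm\}.
\]

(b) Over every finite field, $\mathcal{N}(n,h,m,\eta)$ has an $(hk,m)$ solution, where $k=\lfloor(1-\eta-H(\eta))m\rfloor$ if $\eta m\geq1$, and $k=m$ otherwise.
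\end{theorem}

The first consequence is that both terms in (\ref{trivial}) are tight on a single network, up to an absolute constant.

\begin{corollary}\label{cor1}
For all $n\geq2$ and $m\geq1$, there is a network with $n$ sources and $2^{O(nm)}$ edges which has an $m$ dimensional vector linear solution over every finite field, and on which every $(d,\ell)$ solution over any field satisfies
\[
\ell\geq\min\{nd/3,\;2^{-24}m\}.
\]
\end{corollary}
\begin{proof}
Take $h=2$, $\eta=1/16$ and $B=128$. Then $c/3\geq2^{-24}$. Since $1-\eta-H(\eta)>0.6$, we have $2k\geq m$ for every $m$, and padding gives an $(m,m)$ solution.
\end{proof}

The second is that the factor $n$ guaranteed by time sharing is sharp, including its constant.

\begin{corollary}\label{cor2}
For all $n\geq2$, $D\geq1$ and $\varepsilon>0$, there are a network with $n$ sources and a number $R$ with the following properties. The network has a solution of rate $R$ over every finite field. Every solution of message dimension at most $D$, over any field, has rate at most the time sharing rate $\mu/n$, and $\mu/n\leq(1+\varepsilon)R/n$.
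\end{corollary}
\begin{proof}
Choose $h$ and $\eta$ with $h+1<(1+\varepsilon)h(1-\eta-H(\eta))$. Then choose $m$ so large that $cm\geq nD$ and $R=hk/m$ satisfies $h+1\leq(1+\varepsilon)R$. For $d\leq D$, Theorem~\ref{thm1} gives $d/\ell\leq(h+1)/n$.
\end{proof}

The third describes, up to absolute constants, all the ways in which the best rate can depend on the dimension when it never exceeds one. Call a real function $f$ on the positive integers $n$-\textit{admissible} if $f(d)$ is nondecreasing, $f(d)/d$ is nonincreasing, and $d\leq f(d)\leq nd$.

\begin{corollary}\label{cor3}
For every $n$-admissible $f$ there is a network with at most $n$ sources such that $2^{-25}f(d)\leq\ell_{\F}(d)\leq2f(d)$ for every finite field $\F$ and every $d$. Conversely, if a network with at most $n$ sources has $d\leq\ell_{\F}(d)<\infty$ for all $d$, then $f\leq\ell_{\F}\leq2f$ for some $n$-admissible $f$.
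\end{corollary}
\begin{proof}
For each $\nu\in\{1,2,4,\ldots\}$ with $\nu\leq f(1)$, we build a component on the sources $s_1,\ldots,s_\nu$. The components share only their sources. If $f(d)\geq\nu d$ for all $d$, the component routes all $\nu$ messages to their terminals through one edge. It requires exactly $\ell=\nu d\leq f(d)$. Otherwise let $d_\nu$ be the largest $d$ with $f(d)\geq\nu d$, and take the network of Corollary~\ref{cor1} with $\nu$ sources and $m=\nu d_\nu$. For $d\leq d_\nu$, flooding solves it with $\ell=\nu d\leq f(d)$. For $d>d_\nu$, padding and repetition solve it with $\ell\leq m+d\leq2f(d)$. This proves the upper bound. Given $d$, let $\nu$ be the largest power of two with $\nu d\leq f(d)$. Its component forces $\ell\geq2^{-24}\nu d\geq2^{-25}f(d)$.

For the converse, put $f(d)=d\min_{d'\leq d}\ell_{\F}(d')/d'$. Since $\ell_{\F}$ is nondecreasing and $\ell_{\F}(1)\leq n$, this function is $n$-admissible. For $d'\leq d$ we have $\ell_{\F}(d)\leq\lceil d/d'\rceil\ell_{\F}(d')\leq2d\,\ell_{\F}(d')/d'$, and hence $f\leq\ell_{\F}\leq2f$.
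\end{proof}

\begin{remark}
Networks solvable by routing, such as those of \cite{medard,dasrai}, cannot behave in this way. Suppose that in an $m$ dimensional routing solution a given edge carries $m_j$ symbols of $X_j$. Give $\lceil dm_j/m\rceil$ coordinates of that edge to $s_j$, and do the same on every edge. Each source then has min-cut at least $d$ to its terminals, so \cite{li} yields a $(d,d+n)$ solution over large fields. The loss disappears once $d$ is large compared with $n$.
\end{remark}

Theorem~\ref{thm1} shows that a code of small dimension and high rate fails at some terminal. On a second family of networks, such a code fails at most terminals.

\begin{theorem}\label{thm2}
For all $n\geq2$, $h,D\geq1$ and $0<\varepsilon<1$, there is a network with $n$ sources which has a solution of rate at least $h-\varepsilon$ over $\F_2$, and on which every $(d,\ell)$ linear code with $d\leq D$, over any field, serves at most a fraction
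\[
\frac{(h+1)\ell}{nd}+\varepsilon
\]
of the terminals.
\end{theorem}

\begin{remark}
For $h=2$ this network is vector linearly solvable over $\F_2$, while a code of rate one and dimension at most $D$ serves at most a fraction $3/n+\varepsilon$ of the terminals. For large $h$ and small $\varepsilon$, the bound at rate $h-\varepsilon$ is close to $1/n$, which is the share of the terminals that demand any one message.
\end{remark}

\section{Proof of Theorem \ref{thm1}} \label{sec3}

The $h+1$ edges of independently chosen queries are too few to deliver every message. We show that this failure persists for the highly correlated queries of some terminal. The tool is a property of functions of low rank, which we establish first. Random queries are uniformly distributed on $Q$, and we write $r=\lfloor\eta m\rfloor$.

\begin{definition}
Let $\K$ be a field and $\rho\geq1$ an integer. A function $T:Q^{h+1}\to\K$ has \textit{rank at most} $\rho$ if there are maps $\phi_0,\ldots,\phi_h:Q\to\K^\rho$ and a multilinear form $\Psi$ such that $T(a_0,\ldots,a_h)=\Psi(\phi_0(a_0),\ldots,\phi_h(a_h))$.
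\end{definition}

For $0<\theta\leq1$, let $N_\theta:Q\to Q$ be the random map which selects each position independently with probability $\theta$ and overwrites the selected positions with independent uniform elements of $\Sigma$. The map is drawn independently of its argument.

\begin{claim}\label{cla1}
Let $W$ be a $Q\times Q$ matrix of rank at most $\rho$ over a field. For a random query $x$, put $\gamma(\theta)=\Pr[W(x,N_\theta x)\neq0]/(6\rho)$. Then $\gamma(\theta/2)\geq\gamma(\theta)^2$. Consequently, $\gamma(1/B)\geq\gamma(1)^B$.
\end{claim}
\begin{proof}
Write $\delta=6\rho\gamma(\theta)$ and $\delta'=6\rho\gamma(\theta/2)$. We may assume $\delta>0$. Let $s=\lceil2\rho/\delta\rceil$, and draw $x$ and $y=N_\theta x$. Independently for each $1\leq u\leq s$, obtain $(x_u,y_u)$ from $(x,y)$ by exchanging the entries of $x$ and $y$ on a uniformly random set of positions.

The pairs $(x(p),y(p))$ are independent, and each has a symmetric law. Hence $(x_u,y_u)$ is distributed as $(x,N_\theta x)$. Now let $u\neq v$. At each position, independently, the two exchange decisions agree with probability $1/2$. If they agree, then $(x_u(p),y_v(p))$ has the law of $(x(p),y(p))$. If they disagree, then $x_u(p)=y_v(p)$, and this value is uniform. Hence $(x_u,y_v)$ is distributed as $(x,N_{\theta/2}x)$.

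The $s\times s$ matrix $\big(W(x_u,y_v)\big)$ has rank at most $\rho$. Changing one entry changes the rank by at most one. So its rank is at least the number of its nonzero diagonal entries minus the number of its nonzero off-diagonal entries. Taking expectations,
\[
\rho\geq s\delta-s(s-1)\delta'.
\]
Since $s\delta\geq2\rho$ and $s(s-1)\leq6\rho^2/\delta^2$, we get $\delta'\geq\delta^2/(6\rho)$. Applying this $\log_2B$ times gives the second assertion.
\end{proof}

\begin{claim}\label{cla2}
Let $T:Q^{h+1}\to\K$ have rank at most $\rho$, and suppose that it is nonzero with probability at least $\delta$ on independent random queries. If
\begin{equation}\label{cond}
h2^{-\eta m}<\Big(\frac{\delta}{6\rho}\Big)^{B^h},
\end{equation}
then there are queries $b_0,\ldots,b_h$ with $T(b_0,\ldots,b_h)\neq0$ and $\dist(b_i,b_0)\leq r$ for all $i$.
\end{claim}
\begin{proof}
Let $x,y_1,\ldots,y_h$ be random queries and let $N^{(1)},\ldots,N^{(h)}$ be copies of $N_{1/B}$, all independent. For $0\leq i\leq h$ put
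\[
\gamma_i=\frac{1}{6\rho}\Pr\big[T(x,N^{(1)}x,\ldots,N^{(i)}x,y_{i+1},\ldots,y_h)\neq0\big].
\]
For $i\geq1$, condition on $N^{(1)},\ldots,N^{(i-1)}$ and $y_{i+1},\ldots,y_h$. The matrix
\[
W(x,y)=T(x,N^{(1)}x,\ldots,N^{(i-1)}x,y,y_{i+1},\ldots,y_h)
\]
is linear in $\phi_i(y)$, so it has rank at most $\rho$. Claim~\ref{cla1} and the convexity of $z\mapsto z^B$ give $\gamma_i\geq\gamma_{i-1}^B$. Therefore $T(x,N^{(1)}x,\ldots,N^{(h)}x)$ is nonzero with probability at least $(\delta/6\rho)^{B^h}$.

Since $r+1>\eta m$ and $B\geq6/\eta$, the probability that a given $N^{(i)}$ selects more than $r$ positions is at most
\[
\binom{m}{r+1}B^{-(r+1)}\leq\Big(\frac{3m}{(r+1)B}\Big)^{r+1}\leq2^{-\eta m}.
\]
By (\ref{cond}), there is an outcome in which $T$ is nonzero and no $N^{(i)}$ selects more than $r$ positions.
\end{proof}

\textit{Proof of Theorem~\ref{thm1}:}
We begin with (a). Consider a $(d,\ell)$ linear code over a field $\F$, and put $L=(h+1)\ell$ and $\rho=4^L$. We assume that $L<nd$ and $L<cm$, and find a terminal which is not served.

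The edge $(u_a,v_a)$ carries $A_aX$, where $X\in\F^{nd}$ is the concatenation of the messages and $A_a\in\F^{\ell\times nd}$. For $\ba=(a_0,\ldots,a_h)$, let $G_0(\ba)$ be the $L\times nd$ matrix obtained by stacking $A_{a_0},\ldots,A_{a_h}$. For $1\leq j\leq n$, let $G_j(\ba)$ be this matrix with the $d$ columns of $X_j$ deleted. We say that $\ba$ \textit{delivers} $X_j$ if the row space of $G_0(\ba)$ contains the $d$ unit vectors belonging to $X_j$. These vectors span the kernel of the deletion map, so this is equivalent to
\begin{equation}\label{deliver}
\rank G_j(\ba)=\rank G_0(\ba)-d .
\end{equation}
A terminal $t(j,\ba)$ can be served only if $\ba$ delivers $X_j$. Also, no tuple delivers more than $L/d$ messages.

\begin{claim}\label{cla3}
For $0\leq j\leq n$ and $0\leq\nu\leq L$, there are an extension field $\K$ of $\F$, a map $\phi_{j\nu}:Q\to\K^\rho$ and a multilinear form $\Psi_{j\nu}$ such that
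\[
T_{j\nu}(\ba)=\Psi_{j\nu}\big(\phi_{j\nu}(a_0),\ldots,\phi_{j\nu}(a_h)\big)
\]
is nonzero if and only if $\rank G_j(\ba)\geq\nu$.
\end{claim}
\begin{proof}
For $\nu=0$ take $T_{j\nu}=1$. Otherwise let $T_{j\nu}(\ba)=\det(UG_j(\ba)V)$, where $U$ has $\nu$ rows, $V$ has $\nu$ columns, and their entries are independent indeterminates. This polynomial is nonzero exactly when $G_j(\ba)$ has a nonzero $\nu\times\nu$ minor.

The matrix $G_j(\ba)V$ consists of $h+1$ blocks of size $\ell\times\nu$, and the $i^{\text{th}}$ block depends only on $a_i$. Let $\phi_{j\nu}(a_i)$ list all square minors of this block, including the empty minor $1$, padded with zeros. There are $\binom{\ell+\nu}{\ell}\leq\rho$ such minors. By the Cauchy--Binet formula, $T_{j\nu}(\ba)$ is a fixed linear combination of the $\nu\times\nu$ minors of $G_j(\ba)V$. By Laplace expansion, each of these is a signed sum of products of one minor from each block. This gives the multilinear form.
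\end{proof}

Claims~\ref{cla2} and~\ref{cla3} transfer lower bounds on ranks from independent queries to correlated ones. To violate (\ref{deliver}) we also need an upper bound on $\rank G_0$. We obtain it by discarding some queries. Put $\Lambda=2L\rho$.

\begin{claim}\label{cla4}
There is a nonempty set $S\subseteq Q$ with the following property. Let $\nu^*$ be the maximum of $\rank G_0$ on $S^{h+1}$. Then a tuple $\ba$ of independent random queries satisfies
\[
\Pr\big[\ba\in S^{h+1}\text{ and }\rank G_0(\ba)=\nu^*\big]\geq\Lambda^{-(h+1)} .
\]
\end{claim}
\begin{proof}
Choose $S$ to minimize
\[
\Phi(S)=\sum_{\nu=1}^{L}\dim\operatorname{span}\phi_{0\nu}(S)+\Lambda\,\frac{|Q\setminus S|}{|Q|}.
\]
As $\Phi(Q)\leq L\rho$, we have $|S|\geq|Q|/2$. This proves the claim if $\nu^*=0$.

Let $\nu^*\geq1$, and let $\lambda$ be a linear functional which does not vanish identically on $\phi_{0\nu^*}(S)$. Removing from $S$ all queries $a$ with $\lambda(\phi_{0\nu^*}(a))\neq0$ lowers the sum in $\Phi$ by at least one. By minimality, these queries form at least a fraction $1/\Lambda$ of $Q$.

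Start with a tuple in $S^{h+1}$ at which $T_{0\nu^*}$ is nonzero, and replace its queries one after another by independent random queries. By multilinearity and the preceding paragraph, each replacement keeps the tuple in $S^{h+1}$ and keeps $T_{0\nu^*}$ nonzero with conditional probability at least $1/\Lambda$.
\end{proof}

Since $L/d<\min\{n,L+1\}$, every tuple fails to deliver one of the first $\min\{n,L+1\}$ messages. If $\rank G_0(\ba)=\nu^*$ and $\ba$ does not deliver $X_j$, then $\rank G_j(\ba)\geq\nu$, where $\nu=\max\{0,\nu^*-d+1\}$. By Claim~\ref{cla4}, there is thus a $j$ for which the function
\[
T(\ba)=\begin{cases}T_{j\nu}(\ba)&\text{if }\ba\in S^{h+1},\\ 0&\text{otherwise}\end{cases}
\]
is nonzero with probability at least $\delta=\Lambda^{-(h+1)}/(L+1)$. It has rank at most $\rho$, as is seen by setting $\phi_{j\nu}$ to zero outside $S$. The same two properties hold for the function
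\[
(b_0,\ldots,b_h)\mapsto T(b_0,\sigma_{j1}b_1,\ldots,\sigma_{jh}b_h).
\]

We check (\ref{cond}). Since $L\geq h+1\geq2$, we have $\Lambda\leq8^L$, $h\leq L+1\leq2^L$ and $6\rho\leq16^L$. Hence $\delta/(6\rho)\geq2^{-(3h+8)L}$. The assumption $L<cm$ means that $\eta m>(3h+9)B^hL$, and so
\[
h2^{-\eta m}<2^{-(3h+8)B^hL}\leq\Big(\frac{\delta}{6\rho}\Big)^{B^h}.
\]
The maps $\sigma_{ji}$ preserve distances. Claim~\ref{cla2} therefore gives a tuple $\ba$ with $T(\ba)\neq0$ and $\dist(a_i,\sigma_{ji}a_0)\leq\eta m$ for $1\leq i\leq h$. Then $t(j,\ba)$ is a terminal. As $\ba\in S^{h+1}$,
\[
\rank G_j(\ba)\geq\nu^*-d+1>\rank G_0(\ba)-d .
\]
By (\ref{deliver}), this terminal is not served. This proves (a).

We now give the code for (b), over $\F_q$. There is an $m\times k$ matrix $C$ which has rank $k$ after the deletion of any $r$ rows. If $r=0$, take the identity matrix. Otherwise a uniformly random matrix fails with probability at most
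\[
\binom{m}{r}(q^k-1)q^{-(m-r)}<2^{H(\eta)m+k+r-m}\leq1 ,
\]
which is the usual Gilbert--Varshamov argument. Split $X_j\in\F_q^{hk}$ into parts $X_{j1},\ldots,X_{jh}\in\F_q^k$, and put $w_{ji}=CX_{ji}$. The edge $(u_a,v_a)$ and all edges leaving $v_a$ carry the vector $Y_a\in\F_q^m$ given by
\[
Y_a(p)=\sum_{j=1}^{n}\sum_{i=1}^{h}a(p)_{ji}\,w_{ji}(p).
\]
The edge $(s_j,u_a)$ carries the corresponding vector of inner sums. At every position $p$ at which $a_i$ agrees with $\sigma_{ji}a_0$, the terminal $t(j,a_0,\ldots,a_h)$ obtains
\[
Y_{a_i}(p)-Y_{a_0}(p)=\pm w_{ji}(p),
\]
with a known sign. It thus learns all but at most $r$ coordinates of $w_{ji}$, and recovers $X_{ji}$ for each $i$. \hfill $\blacksquare$

\section{Proof of Theorem \ref{thm2}} \label{sec4}

The second network replaces the Hamming distance by the rank distance. We use the following result of R\'onyai, Babai and Ganapathy \cite{rbg}. The \textit{zero pattern} of a list of polynomials at a point records which of them vanish there.

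\begin{theorem}[\cite{rbg}]\label{thm:rbg}
Over any field, $N$ polynomials of degree at most $\Delta$ in $v$ variables have at most $\binom{N\Delta+v}{v}$ zero patterns.
\end{theorem}

\textit{Proof of Theorem~\ref{thm2}:}
Choose an integer $\kappa\geq2$ with $2h2^{-\kappa}\leq\varepsilon$, and put $\tau=\varepsilon/(16h\kappa)$ and $\Delta=nD$. Choose $s$ so large that
\begin{equation}\label{choices}
2\Big(1+\big(s^24^{\Delta}\Delta+1\big)^{s\Delta^2}\Big)\exp(-\tau^2s^2/2)<1 .
\end{equation}
Let $r\geq2^s$ be a power of two with $h2^{-r}\leq\varepsilon/4$, and put $m=2^\kappa r$ and $k=m-2r$.

A query is now a matrix in $Q=\F_2^{m\times nhm}$, divided into $m\times m$ blocks indexed by the pairs $(j,i)$. Let $E_{ji}\in Q$ have the identity matrix in block $(j,i)$ and zeros elsewhere. The edges $(s_j,u_a)$ and $(u_a,v_a)$ are as before. A \textit{candidate} is a tuple $(j,a_0,\ldots,a_h)$ with
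\begin{equation}\label{cand}
a_i=a_0+E_{ji}+Z_i\qquad\text{for }1\leq i\leq h,
\end{equation}
where each $Z_i$ has rank $r$. Fix a $k$ dimensional subspace $V$ of $\F_2^m$. A candidate is a terminal if the column space of every $Z_i$ meets $V$ only in zero. This terminal has edges from $v_{a_0},\ldots,v_{a_h}$ and demands $X_j$.

In a uniformly random candidate, $j,a_0,Z_1,\ldots,Z_h$ are independent and uniform on their ranges. A random $r$ dimensional subspace meets $V$ nontrivially with probability at most $2^{k+r-m}=2^{-r}$. Hence all but a fraction $\varepsilon/4$ of the candidates are terminals.

Consider a $(d,\ell)$ linear code over a field $\F$ with $d\leq D$. We may assume $L=(h+1)\ell<nd\leq\Delta$, since otherwise the bound is trivial. We use the matrices $A_a$ and the word ``delivers'' as in Section~\ref{sec3}. Let $P_j(r_1,\ldots,r_h)$ be the probability that the tuple $\ba$ defined by (\ref{cand}) delivers $X_j$, when $a_0$ is uniform and each $Z_i$ is uniform among the matrices of rank $r_i$, all independently.

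\begin{claim}\label{cla5}
Let $r_1,\ldots,r_h$ be powers of two between $r$ and $m$. Replacing one $r_i$ by $r_i/2$ changes $P_j$ by at most $4\tau$.
\end{claim}
\begin{proof}
Condition on all $Z_{i'}$ with $i'\neq i$, and let $P$ and $P'$ be the conditional probabilities for the ranks $r_i$ and $r_i/2$. Put $x=a_0$ and $y=a_0+Z_i$. Then $A_{a_i}$ depends only on $y$, and the other $h$ matrices depend only on $x$. Let $\chi(x,y)\in\{0,1\}$ indicate whether $X_j$ is delivered.

Consider the $s\times s$ arrays $\big(\chi(x_u,y_v)\big)$, for all choices of $x_1,\ldots,x_s,y_1,\ldots,y_s\in Q$. By (\ref{deliver}), such an array is determined by which minors vanish in $s^2$ matrices of size $L\times nd$. These minors are at most $s^24^\Delta$ polynomials of degree at most $\Delta$. Their variables are the entries of the matrices attached to the $x_u$ and the $y_v$, and there are $sLnd\leq s\Delta^2$ of them. By Theorem~\ref{thm:rbg}, there are at most $(s^24^\Delta\Delta+1)^{s\Delta^2}$ arrays. For uniformly random signs, Hoeffding's inequality and (\ref{choices}) now show that some $f\in\{-1,1\}^{s\times s}$ satisfies
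\begin{equation}\label{signs}
\Big|\sum_{u,v}f(u,v)\Big|\leq\tau s^2\qquad\text{and}\qquad\Big|\sum_{u,v}f(u,v)\chi(x_u,y_v)\Big|\leq\tau s^2
\end{equation}
for all choices of the $x_u$ and $y_v$.

We realize $f$ by ranks, using the spinor representation of a Clifford algebra. On the $2^s$ dimensional space $\F_2[z_1,\ldots,z_s]/(z_1^2,\ldots,z_s^2)$, let $\alpha_u$ be multiplication by $z_u$ and let $\partial_u$ be the derivative with respect to $z_u$. All these operators have square zero, and the $\partial_u$ commute. Moreover, $\alpha_u\partial_{u'}+\partial_{u'}\alpha_u$ is the identity $I$ for $u=u'$ and zero otherwise. Put
\[
\beta_v=\sum_{u:\,f(u,v)=1}\partial_u .
\]
If $f(u,v)=1$, then $(\alpha_u+\beta_v)^2=I$, so $\alpha_u+\beta_v$ has rank $2^s$. If $f(u,v)=-1$, then
\[
(\alpha_u+\beta_v)^2=0\qquad\text{and}\qquad(\alpha_u+\beta_v)\partial_u+\partial_u(\alpha_u+\beta_v)=I ,
\]
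so its rank is exactly $2^{s-1}$. Take $r_i/2^s$ diagonal copies of each operator and pad with zeros. This gives queries $\hat\alpha_u,\hat\beta_v\in Q$ such that $\hat\alpha_u+\hat\beta_v$ has rank $r_i$ if $f(u,v)=1$, and rank $r_i/2$ if $f(u,v)=-1$.

Choose invertible binary matrices $M_1,M_2$, of orders $m$ and $nhm$, and a query $b$, uniformly and independently. Set $x_u=M_1\hat\alpha_uM_2+b$ and $y_v=M_1\hat\beta_vM_2+b$. Then $x_u$ is uniform. The sum $x_u+y_v$ is independent of $x_u$ and is uniform among the matrices of its rank. Hence $\chi(x_u,y_v)$ has expectation $P$ if $f(u,v)=1$, and $P'$ otherwise. Taking expectations in the second inequality of (\ref{signs}) gives
\[
\Big|\frac{s^2}{2}(P-P')+\frac{P+P'}{2}\sum_{u,v}f(u,v)\Big|\leq\tau s^2 .
\]
By the first inequality, $|P-P'|\leq4\tau$. Averaging over the conditioning proves the claim.
\end{proof}

Applying Claim~\ref{cla5} a total of $h\kappa$ times gives $P_j(r,\ldots,r)\leq P_j(m,\ldots,m)+\varepsilon/4$. Let $P_j^*$ be the probability that $h+1$ independent uniform queries deliver $X_j$. Such queries are obtained from (\ref{cand}) by taking each $Z_i$ uniform on all of $Q$. A uniform element of $Q$ has rank less than $m$ with probability at most $2^{m-nhm}\leq2^{-r}$. Therefore $P_j(m,\ldots,m)\leq P_j^*+\varepsilon/4$. No tuple delivers more than $L/d$ messages, so $\sum_jP_j^*\leq L/d$. It follows that
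\[
\frac1n\sum_{j=1}^nP_j(r,\ldots,r)\leq\frac{L}{nd}+\frac{\varepsilon}{2}.
\]
The left hand side is the fraction of the candidates $(j,\ba)$ for which $\ba$ delivers $X_j$. Passing from the candidates to the terminals changes this fraction by at most $\varepsilon/4$. This proves the bound on the served terminals.

It remains to give the solution over $\F_2$. Identify $X_j\in\F_2^{hk}$ with a tuple $(w_{j1},\ldots,w_{jh})\in V^h$, and let $w\in\F_2^{nhm}$ be the concatenation of all the $w_{ji}$. The edge $(u_a,v_a)$ and all edges leaving $v_a$ carry $Y_a=aw$. The edge $(s_j,u_a)$ carries the contribution of $X_j$ to this product. By (\ref{cand}), the terminal $(j,a_0,\ldots,a_h)$ obtains
\[
Y_{a_i}+Y_{a_0}=w_{ji}+Z_iw .
\]
Here $w_{ji}$ lies in $V$, and $Z_iw$ lies in the column space of $Z_i$. These two spaces meet only in zero, so a linear projection recovers $w_{ji}$. The rate is $hk/m=h-2h2^{-\kappa}\geq h-\varepsilon$. \hfill $\blacksquare$

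\section{Conclusion} \label{sec5}

For networks with $n$ sources and an $m$ dimensional vector linear solution, we have shown that the best linear rate which can be guaranteed in dimension $d\leq m$ is $\max\{1/n,d/m\}$, up to an absolute constant. The choice of the field does not help. Any fixed bound on the dimension can cost a factor arbitrarily close to $n$, and can leave most terminals unserved. In our networks the number of terminals grows with the bound on the dimension, and the converses apply only to linear codes. It would be interesting to know whether a bounded dimension suffices to approach the linear capacity when the numbers of sources and terminals and the min-cuts are all fixed.

\end{document}
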